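# Input Perturbation Is Nearly Optimal for Private Robust Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private rank-$k$ approximation of a matrix $A\in\mathbb R^{n\times d}$ in the entrywise $\ell_p$-norm, $p\in[1,2)$, when no curator is trusted. We show that it suffices to add independent noise with a step-function density to every entry. From this single $(\varepsilon,\delta)$-private release one can recover a rank-$k$ matrix with error $(1+\gamma)\mathsf{OPT}_k(A)+\widetilde O((k(n+d))^{1/p}/(\gamma\varepsilon^3))$. The dependence on $n,d,k$ is optimal up to logarithms, even for a trusted curator. The previous local bound had additive error $\widetilde O(k^2nd/\varepsilon)$. We prove that Laplace noise, Gaussian noise, and all pure non-interactive local protocols lose a factor $(d/k)^{1/p-1/2}$ when $n\ge d$. We also give a polynomial-time local algorithm with error $O(k^2)\mathsf{OPT}_k(A)+\widetilde O(k^{6.5}(n+d)^{1/p}/\varepsilon^3)$. Finally, the release is universal for real-valued data: on every input, post-processing nearly matches the $\ell_1$ error of any central pure private algorithm with a polynomially smaller privacy parameter.

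## 1 Introduction

Low-rank approximation in the entrywise norm $\|B\|_p=(\sum_{i,j}|B_{ij}|^p)^{1/p}$ with $p<2$ is less sensitive to corrupted entries than the singular value decomposition. Without privacy, it has polynomial-time approximation algorithms [15, 17] and approximation schemes for small rank [3]. Arora, Braverman and Upadhyay [1] began its study under differential privacy. We use their notion of neighboring inputs.

**Definition 1.** Two vectors or matrices $A,A'$ are *neighbors* if $\|A-A'\|_1\le1$. An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-private* if $\Pr[\mathcal M(A)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal M(A')\in\mathcal E]+\delta$ for all neighbors and all events $\mathcal E$. It is *pure* if $\delta=0$.

The simplest private algorithm is input perturbation, which publishes $A+W$ for a matrix $W$ of independent noise. It needs no trusted party and no knowledge of the later analysis. However, $\|W\|_1$ is of order $nd/\varepsilon$, whereas a rank-$k$ matrix has only about $k(n+d)$ parameters. In the Frobenius norm, spectral truncation removes the excess noise. In robust norms, input perturbation was set aside in [1] as costing additive error of order $nd$, and the local protocol given there also has error at least of that order.

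We show that the cost depends on the smoothness of the noise. Smooth noise is polynomially suboptimal, however it is post-processed. Flattening the Laplace density into narrow steps removes the loss.

### 1.1 Formal Problem Statement and Contributions

Throughout, $p\in[1,2)$, $\varepsilon,\gamma\in(0,1]$, $\delta,\beta\in(0,1/2)$, and $1\le k<\min(n,d)$. The notation $\widetilde O$ suppresses factors polylogarithmic in $nd/(\varepsilon\delta\gamma\beta)$. The entries of $A$ are arbitrary reals.

**Definition 2 (Local protocol).** User $i$ holds row $i$ of $A$ and sends one message to a server. For every setting of any public coins, the message is an $(\varepsilon,\delta)$-private function of the row, in the sense of Definition 1. All local protocols in this paper are thus non-interactive.

**Definition 3 (Robust low-rank approximation).** An algorithm has *accuracy $(\alpha,\tau)$* if, for every $A$, with probability at least $9/10$ it outputs $M$ of rank at most $k$ with
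$$\|A-M\|_p\le\alpha\,\mathsf{OPT}_k(A)+\tau,\qquad \mathsf{OPT}_k(A):=\min_{\mathrm{rank}(X)\le k}\|A-X\|_p .$$

Our first contribution is a local protocol with $\alpha=1+\gamma$ and nearly optimal additive error (Theorem 7). For fixed $\varepsilon$, it improves both $\alpha$ and $\tau$ over the bound stated in [1] for a trusted curator. The same release serves every $\ell_1$ fitting problem (Theorem 9). Our second contribution is a polynomial-time protocol with the same dependence on $n$ and $d$ (Theorem 10). Our third is a set of lower bounds (Theorem 11).

For $p=1$ and $n\ge d\ge k/\varepsilon^2$, these results determine the optimal local additive error up to logarithms: it is $kn/\varepsilon^2$. Under pure privacy it is $\Omega(n\sqrt{kd}/\varepsilon)$.

**Table 1:** Private robust rank-$k$ approximation. The local result of [1] is stated for a projection $\Pi$, with $M=A\Pi$.

| | Model | $\alpha$ | $\tau$ | Polynomial time |
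|---|---|---|---|---|
| [1, Thm. 10] | central | $\widetilde O(k^{4/p-2})$ | $\widetilde O(k^2(n+kd)/\varepsilon)$ | yes |
| [1, Thm. 24] | local | $\widetilde O(k^{4/p-2})$ | $\widetilde O(k^2nd/\varepsilon)$ | yes |
| Theorem 7 | local | $1+\gamma$ | $\widetilde O((k(n+d))^{1/p}/(\gamma\varepsilon^3))$ | no |
| Proposition 8, $p=1$ | local | $1+\gamma$ | $\widetilde O(k(n+d)/(\gamma\varepsilon^2))$ | no |
| Theorem 10 | local | $O(k^2)$ | $\widetilde O(k^{6.5}(n+d)^{1/p}/\varepsilon^3)$ | yes |
| Theorem 11 | central | any | $\Omega((k(n+d))^{1/p}/\varepsilon)$ | |
| Theorem 11 | local | any | $\Omega((n\min\{d,k/\varepsilon^2\})^{1/p})$ | |
| Theorem 11 | pure local | any | $\Omega((kn)^{1/p}(d/k)^{1/p-1/2}/\varepsilon)$ | |

Several ingredients come from earlier work. Staircase densities were used by Geng and Viswanath [9] to minimize the noise in a scalar query. That jumps in a density speed up location estimation is classical [13]. Our estimator builds on the debiasing of discrete Laplace noise, due to Ghazi et al. [10] for thresholds and to Hillebrand et al. [12] in general. Those results concern integer data. For real data with Laplace noise, the estimator of Calmon et al. [5] requires two derivatives, which the $\ell_1$ loss lacks. Private approximation in the Frobenius norm, including a local protocol, is treated by Upadhyay [19].

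## 2 Basic Preliminaries

We use post-processing, basic composition and group privacy [7]. The letter $C$ denotes an absolute constant that may change between occurrences. We write $\|\cdot\|_{op}$ for the spectral norm and $\sigma_j$ for the $j$-th singular value. The projection of $x$ onto $[-T,T]$ is $\mathrm{clip}(x,T)$.

**Lemma 4 (Hillebrand et al. [12]).** *Let $\Pr[K=j]=\tanh(\theta/2)e^{-\theta|j|}$ for $j\in\mathbb Z$, and let $\kappa=1/(4\sinh^2(\theta/2))\le\theta^{-2}$. Every $f:\mathbb Z\to\mathbb R$ of polynomial growth satisfies*
$$\mathbb E\big[f(K)-\kappa\,(f(K+1)-2f(K)+f(K-1))\big]=f(0).$$

**Lemma 5 (Tropp [18]).** *For independent random symmetric matrices $H_i$ and $\lambda>0$,*
$$\Pr\Big[\lambda_{\max}\Big(\sum_iH_i\Big)\ge x\Big]\le e^{-\lambda x}\,\mathrm{tr}\exp\Big(\sum_i\log\mathbb Ee^{\lambda H_i}\Big).$$

**Lemma 6 (Enflo [8]).** *Let $F$ map $\{\pm1\}^m$ to a Hilbert space, let $z$ be uniform, and let $z^{(j)}$ be $z$ with coordinate $j$ flipped. Then $\mathbb E\|F(z)-F(-z)\|^2\le\sum_j\mathbb E\|F(z)-F(z^{(j)})\|^2$.*

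## 3 Locally Private Robust LRA

Two low-rank matrices can be far apart in $\ell_1$ although each pair of entries differs by only a tiny $\Delta$. Under smooth noise, each entry carries information of order $\Delta^2$ about which matrix is present. Definition 1 permits much more, namely information of order $|\Delta|$. A density with jumps attains this order.

### 3.1 Proposed Algorithm

For a sufficiently large constant $C_0$, set
$$h=\frac1{\lceil\ln(1/\delta)\rceil},\qquad\theta=\frac{\varepsilon h}3,\qquad v=\frac{C_0h}{\theta^3}=O\Big(\frac{\log^2(1/\delta)}{\varepsilon^3}\Big).$$
*Step noise* is $W=h(K+U)$, where $K$ is as in Lemma 4 and $U$ is independent and uniform on $[0,1)$.

Given $y=a+W$ and a function $g$, define the finite sum
$$\widehat J_y(g)=h\sum_{t\in y+h\mathbb Z}g(t)\big(\mathbf 1[t<y]-\mathbf 1[t<0]\big)-\kappa h\big(g(y)-g(y-h)\big).\tag{1}$$
We will show that its mean is $\int_0^ag$. Let $g_x(t)=p|t-x|^{p-1}\mathrm{sign}(t-x)$. Then
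$$\widehat F(X)=\sum_{i,j}\big(|X_{ij}|^p+\widehat J_{Y_{ij}}(g_{X_{ij}})\big)\tag{2}$$
is an unbiased estimate of $\|A-X\|_p^p$ from $Y=A+W$.

The variance of $\widehat F(X)$ grows with $nd$. The key fact is that most of this noise is common to all candidates: $\widehat F(X)-\widehat F(X')$ has variance $O(v\|X-X'\|_p^p)$, in every dimension.

> **Algorithm 1: STEP-LRA**
>
> 1. **Perturb:** Each user adds independent step noise to each of her entries. The server receives $Y=A+W$.
> 2. **Discretize:** Fix, independently of the data, a maximal set $\mathcal N$ of matrices of rank at most $k$ with pairwise $\ell_p$ distances at least $1$.
> 3. **Output:** A minimizer $M$ of $\widehat F$ over $\mathcal N$, or $0$ if none exists.

**Theorem 7.** *STEP-LRA is an $(\varepsilon,\delta)$-private local protocol, and the whole matrix $Y$ is $(\varepsilon,\delta)$-private. For every $A$, with probability at least $1-\beta$,*
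$$\|A-M\|_p\le(1+\gamma)\,\mathsf{OPT}_k(A)+\widetilde O\Big(\frac{(k(n+d))^{1/p}}{\gamma\varepsilon^3}\Big).$$

**Remark 1.** The users need not know $k$, $p$ or $\gamma$. The proof applies unchanged to any nonempty subset of the rank-$k$ matrices, such as those with nonnegative factors.

**Remark 2 (Additive Error).** It was suggested in [1, Remark 2] that additive error of order $kn$ is the best possible. For $n\ge d$, Theorems 7 and 11 confirm this at $p=1$. For $p>1$ the right order is the smaller quantity $(kn)^{1/p}$.

For $p=1$, a slightly longer message gives the optimal dependence on $\varepsilon$.

**Proposition 8.** *There is an $(\varepsilon,\delta)$-private local protocol, sending $\widetilde O(1/\varepsilon)$ additional bits per entry, with accuracy $\big(1+\gamma,\ \widetilde O(k(n+d)/(\gamma\varepsilon^2))\big)$ for $p=1$.*

### 3.2 Extension to Other Fitting Problems

For $p=1$, low rank plays no special role. Consider any algorithm that maps $a\in\mathbb R^N$ to an approximation of $a$, such as a regression fit, a monotone sequence or a low-rank tensor.

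**Theorem 9.** *Let $\mathcal M:\mathbb R^N\to\mathbb R^N$ be $(\varepsilon',0)$-private, where $\varepsilon'\le\gamma^2/(512v)$. There is a randomized function $\widehat x$ of the step-noise release $y=a+W$ such that, for every $a\in\mathbb R^N$,*
$$\mathbb E\|a-\widehat x\|_1\le(1+\gamma)\,\mathbb E\|a-\mathcal M(a)\|_1+\gamma .$$
*If the outputs of $\mathcal M$ always lie in a measurable set $\mathcal C$, then $\widehat x\in\mathcal C$ almost surely.*

Neither the condition on $\varepsilon'$ nor the error bound involves $N$, and the release does not depend on $\mathcal M$.

## 4 Locally Private Robust LRA in Polynomial Time

The objective $\widehat F$ is neither convex nor continuous, so we do not try to minimize it. Instead, we repeatedly halve the distance from a current matrix $X$ to the optimum.

For a matrix $T$ of nonnegative widths, let
$$Z(X,T)_{ij}=\mathrm{clip}(-X_{ij},T_{ij})+\widehat J_{Y_{ij}}\big(\mathbf 1_{[X_{ij}-T_{ij},\,X_{ij}+T_{ij}]}\big).$$
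This estimates $\mathrm{clip}(A_{ij}-X_{ij},T_{ij})$ without bias and with variance $O(vT_{ij})$. Narrow windows therefore reduce noise, but they must be wide in the unknown rows and columns where $X$ is inaccurate. Each round first locates those rows and columns, and then re-estimates the matrix.

Let $\omega=1/p-1/2$. Let $\Omega$ be the set of $(\mu,\nu)\in\mathbb R^n\times\mathbb R^d$ with $\mu_i\ge\frac1{2n}$, $\nu_j\ge\frac1{2d}$, $\sum\mu_i\le1$ and $\sum\nu_j\le1$. Define
$$B^{\mu\nu}_{ij}=B_{ij}(\mu_i\nu_j)^{-\omega},\qquad\|B\|_\square=\min_{(\mu,\nu)\in\Omega}\|B^{\mu\nu}\|_{op}.$$
Normalizations of this kind are used to learn low-rank distributions [14].

The subroutine SCALED-LRA$(B)$ returns $B$ if its rank is at most $k$. Otherwise it finds $(\mu,\nu)\in\Omega$ minimizing $\prod_{j\le k+1}\sigma_j(B^{\mu\nu})$ within a factor $2$. It returns the matrix $X$ for which $X^{\mu\nu}$ is the rank-$k$ truncated SVD of $B^{\mu\nu}$.

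Let $q=\lceil\log_2nd\rceil$. In this section, $v$ corresponds to the privacy parameters $(\frac{\varepsilon}{2q+1},\frac{\delta}{2q+1})$. For sufficiently large constants $C_1,C_2$, put
$$\Lambda=C_1\ln(vnd),\qquad S=v\Lambda(n+d)^{1/p},\qquad\Gamma=C_2k^{3+p/2}\Lambda^2,$$
$$\lambda_s=4\big(\sqrt{S^ps^{2-p}}+S(nd)^{-\omega}\big).$$

> **Algorithm 2: FAST-STEP-LRA**
>
> 1. **Perturb:** The users send $2q+1$ copies of $A$, each with independent step noise.
> 2. **Initialize:** Let $X$ be SCALED-LRA of the first copy. Let $R=16000\,k^{3/2}vnd$.
> 3. **Repeat** $q$ times, each time with two unused copies:
>    - **Locate:** For each power of two $s\in[\frac1{nd},2R]$, compute $Z(X,s)$ from the first of the two copies, with all widths equal to $s$. Find $P_s$ with $\|P_s\|_p\le3R$ and $\|Z(X,s)-P_s\|_{op}\le2\lambda_s$. If the search fails, set $P_s=0$.
>    - **Weight:** Set $\widehat\rho_i=\sum_s\sum_j|(P_s)_{ij}|^p$ and $\mu_i=\frac1{2n}+\frac{\widehat\rho_i}{18\Lambda R^p}$. Define $\nu_j$ likewise from the columns.
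>    - **Estimate:** Define $T$ by $T_{ij}^{2-p}=\Gamma R^{2-p}(\mu_i\nu_j)^{2\omega}$. From the second copy, compute $X'=$ SCALED-LRA$(X+Z(X,T))$.
>    - **Update:** If $\|X'-X\|_p\le2R$, replace $X$ by $X'$. In either case, halve $R$.
> 4. **Output:** $M=X$.

**Theorem 10.** *FAST-STEP-LRA is an $(\varepsilon,\delta)$-private local protocol with accuracy*
$$\alpha=O(k^2),\qquad\tau=\widetilde O\big(k^{13/2}(n+d)^{1/p}/\varepsilon^3\big).$$
*It uses $\mathrm{poly}(n,d,\log v)$ real operations, counting floors, elementary functions and SVDs as operations.*

## 5 Lower Bounds

**Theorem 11.** *Let $\varepsilon\le1/3$ and $\delta\le\varepsilon^2/40$. Suppose an algorithm has accuracy $(\alpha,\tau)$ for some finite $\alpha$.*

1. *If it is $(\varepsilon,\delta)$-private, then $\tau=\Omega((k(n+d))^{1/p}/\varepsilon)$.*
2. *If it is an $(\varepsilon,\delta)$-private local protocol, then $\tau=\Omega((n\min\{d,k/\varepsilon^2\})^{1/p})$.*
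3. *If it is an $(\varepsilon,0)$-private local protocol, then $\tau=\Omega((kn)^{1/p}(d/k)^{1/p-1/2}/\varepsilon)$.*
4. *The bound in part 3 also holds for any post-processing of $A+W$, where $W$ has i.i.d. entries whose density is absolutely continuous with Fisher information at most $\varepsilon^2$.*

Part 4 covers Laplace and Gaussian noise of scale at least $1/\varepsilon$. Part 3 and Theorem 7 separate pure from approximate local privacy by a factor that is polynomial for every $p<2$. This contrasts with the equivalence of Bun, Nelson and Stemmer [4], which concerns local privacy in which all pairs of inputs are neighbors.

## 6 Discussion

For robust low-rank approximation under Definition 1, a trusted curator can improve the additive error by at most a factor polynomial in $1/\varepsilon$, $1/\gamma$ and logarithms. The optimal dependence on the dimensions is already attained by independent noise on each entry.

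The post-processing in Theorem 7, Proposition 8 and Theorem 9 is not efficient. We do not know whether the optimal dependence on $k$ is attainable locally in polynomial time. For $p>1$, the exact dependence on $\varepsilon$ is open, and the factor $O(k^2)$ in Theorem 10 exceeds the one stated in [1]. Our protocols output a low-rank matrix, and we make no claim about the error of an orthogonal projection onto its row space.

---

# Supplementary Material

## A Auxiliary Lemmas

### A.1 Step Noise

The release $y=a+h(K+U)$ has an equivalent description as dithered rounding. Draw a uniformly shifted grid of spacing $h$, round $a$ up to the nearest grid point $\widetilde a=a+hU$, and output $y=\widetilde a+hK$. The grid equals $y+h\mathbb Z$. It is independent of $K$, and its law does not depend on $a$.

**Lemma 12 (Privacy).** *In every dimension, adding independent step noise to each coordinate is $(\varepsilon,\delta)$-private.*

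*Proof.* Use the same grids for neighbors $a,a'$. Let $\chi_i=|\widetilde a_i-\widetilde a_i'|/h$ and $\chi=\sum_i\chi_i$. Given the grids, the likelihood ratio of the two outputs is at most $e^{\theta\chi}$.

The $\chi_i$ are independent. Each is a nonnegative integer plus a Bernoulli variable, with mean $|a_i-a_i'|/h$. Hence $\mathbb Ee^\chi\le e^{(e-1)/h}$, and
$$\Pr[\chi>3/h]\le e^{(e-4)/h}\le e^{-1/h}\le\delta.$$
For all other grids, $\theta\chi\le\varepsilon$. Averaging over the grids proves the lemma. ∎

Call $g$ a *bump* with center $c$ if it does not change sign and $|g(t)|$ is a nonincreasing function of $|t-c|$. Its *height* is $G=|g(c)|$, and its *local mass* is $m=\int_{c-1/2}^{c+1/2}|g|$.

**Lemma 13 (Concentration).** *Let $y=a+h(K+U)$ and $e(g)=\widehat J_y(g)-\int_0^ag$. If $g$ is measurable with polynomial growth, then $\mathbb Ee(g)=0$. If $g$ is a bump, then $|e(g)|\le G(v+h|K|)$ and*
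$$\ln\mathbb E\exp(\lambda e(g))\le\lambda^2vGm\qquad\text{whenever }|\lambda|G\le1/v.$$

*Proof.* Let $\Phi(z)=h\sum_tg(t)(\mathbf 1[t<z]-\mathbf 1[t<0])$, where $t$ ranges over the grid. Then
$$\widehat J_y(g)=\Phi(y)-\kappa\big(\Phi(y+h)-2\Phi(y)+\Phi(y-h)\big).$$
By Lemma 4, its mean given the grid is $\Phi(\widetilde a)=\Phi(a)$. Averaging over the shift gives $\int_0^ag$.

Now let $g=\mathbf 1_I$ for an interval $I$, and put $b=h/\theta^2$. Write $e(g)=e_1+e_2+e_3$, where
$$e_1=\Phi(a)-\int_0^ag,\qquad e_2=\Phi(y)-\Phi(\widetilde a),\qquad e_3=-\kappa h(g(y)-g(y-h)).$$
The number of grid points in an interval of length $l$ has mean $l/h$ and is within $1$ of $l/h$. Therefore $|e_1|\le h$ and $|e_2|\le h|K|$. Given $K$, their absolute values have means at most $2|I|$ and $|I|$ respectively. It follows that
$$\mathbb E\big[|e_1|+|e_2|\ \big|\ K\big]\le(2+|K|)\min(|I|,h).$$

Next, $|e_3|\le b$. This term vanishes unless $y\in I\triangle(I+h)$, a set of measure at most $2\min(|I|,h)$. The density of $y$, multiplied by $e^{\theta|K|/3}$, is at most $\theta/(2h)$. Also $\mathbb E[(2+|K|)e^{\theta|K|/3}]\le C/\theta$. Together these bounds give
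$$|e(\mathbf 1_I)|\le B:=b(2+\theta^2|K|),\qquad\mathbb E\big[|e(\mathbf 1_I)|\,e^{\theta|K|/3}\big]\le\frac C\theta\min(|I|,1).\tag{3}$$

A bump equals $\pm\int_0^G\mathbf 1_{I_u}\,du$, where the sets $I_u=\{|g|>u\}$ are intervals centered at $c$. Moreover $\int_0^G\min(|I_u|,1)\,du=m$. By linearity and (3),
$$|e(g)|\le GB,\qquad\mathbb E\big[|e(g)|\,e^{\theta|K|/3}\big]\le Cm/\theta.$$

Since $\theta\le1/3$, we have $Be^{B/(2b)}\le6b\,e^{\theta|K|/3}$. Use $e^x\le1+x+x^2e^{|x|}/2$. For $|\lambda|G\le1/(2b)$, this yields
$$\mathbb E\exp(\lambda e(g))\le1+\tfrac12\lambda^2G\,\mathbb E\big[|e(g)|\,Be^{B/(2b)}\big]\le1+C\lambda^2Gm\,b/\theta .$$
As $v=C_0b/\theta$, both claims follow when $C_0$ is large enough. ∎

**Lemma 14.** *If $\Delta=|x-x'|>0$, then $g_x-g_{x'}$ is a bump with $G\le4\Delta^{p-1}$ and $m\le4\Delta$. In particular, $Gm\le16\Delta^p$.*

*Proof.* Up to translation and sign, $x=-\Delta/2$ and $x'=\Delta/2$. The function is then even and nonnegative. It is nonincreasing on $t>0$. This is immediate for $p=1$. For $p>1$, it is continuous and its derivative away from $\Delta/2$ is
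$$p(p-1)\big(|t+\Delta/2|^{p-2}-|t-\Delta/2|^{p-2}\big)\le0.$$
Its height is $2p(\Delta/2)^{p-1}\le4\Delta^{p-1}$. If $\Delta\ge1$, then $m\le G\le4\Delta$. Otherwise,
$$m=2\Big(\big(\tfrac{1+\Delta}2\big)^p-\big(\tfrac{1-\Delta}2\big)^p\Big)\le4\Delta.\qquad∎$$

### A.2 Scaled Spectral Norms

**Lemma 15.** *Let $B$ have rank at most $r$, row masses $\rho_i=\sum_j|B_{ij}|^p$, and column masses $c_j=\sum_i|B_{ij}|^p$.*

- *(a) If $\mu'\ge u\mu$ and $\nu'\ge u\nu$ with $0<u\le1$, then $\sigma_j(B^{\mu'\nu'})\le\sigma_j(B^{\mu\nu})/u$. Also $\|B+B'\|_\square\le2\|B\|_\square+2\|B'\|_\square$ for every $B'$.*
- *(b) $\|B\|_\square\le2\|B\|_p$ and $\|B\|_p\le\sqrt r\,\|B\|_\square$.*
- *(c) For $t>0$, the entries with $|B_{ij}|^{2-p}>t(\rho_ic_j)^{2\omega}$ contribute at most $r\|B\|_p^{2p-2}/t$ to $\|B\|_p^p$.*

*Proof.* (a) The change of weights multiplies $B^{\mu\nu}$ on each side by a diagonal matrix of norm at most $u^{-\omega}\le u^{-1/2}$. For the second claim, average the optimal weights of $B$ and $B'$.

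(b) Ignore zero rows and columns. For unit vectors $x,y$,
$$\frac{|B_{ij}x_iy_j|}{(\rho_ic_j)^\omega}=\Big(\frac{|B_{ij}|^px_i^2}{\rho_i}\Big)^{\omega}\Big(\frac{|B_{ij}|^py_j^2}{c_j}\Big)^{\omega}\big(|B_{ij}|^p\big)^{1-1/p}\big(x_i^2y_j^2\big)^{1-1/p}.$$
The four exponents sum to $1$. Summing over $i,j$ and applying Hölder's inequality gives
$$\|B^{\rho c}\|_{op}\le\|B\|_p^{p-1}.\tag{4}$$
Take $\mu_i=\frac12(1/n+\rho_i/\|B\|_p^p)$, and similarly $\nu$. Since $2p\omega=2-p$, (4) gives $\|B^{\mu\nu}\|_{op}\le2\|B\|_p$.

For any $(\mu,\nu)\in\Omega$, Hölder's inequality also gives
$$\|B\|_p^p=\sum_{i,j}|B_{ij}^{\mu\nu}|^p(\mu_i\nu_j)^{1-p/2}\le\|B^{\mu\nu}\|_F^p\le\big(\sqrt r\,\|B^{\mu\nu}\|_{op}\big)^p.$$

(c) Each such entry satisfies $|B_{ij}|^p\le(B^{\rho c}_{ij})^2/t$. By (4), $\|B^{\rho c}\|_F^2\le r\|B\|_p^{2p-2}$. ∎

**Lemma 16.** *SCALED-LRA runs in polynomial time. Its output $X$ satisfies $\|X-L\|_p\le40k^{3/2}\|B-L\|_\square$ for every $L$ of rank at most $k$.*

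*Proof.* If $\mathrm{rank}(B)\le k$, apply Lemma 15(b). Otherwise let $f(\mu,\nu)=\prod_{j\le k+1}\sigma_j(B^{\mu\nu})>0$.

This is the spectral norm of the $(k+1)$-th exterior power of $B^{\mu\nu}$. It thus has the form $\|e^{D_1}B_0e^{D_2}\|_{op}$, with $B_0$ fixed and $D_1,D_2$ diagonal and linear in $(\ln\mu,\ln\nu)$. Imaginary parts of $D_1,D_2$ do not affect the norm. By the three-lines theorem, $\ln f$ is therefore convex in these coordinates (compare [16]).

By Lemma 15(a), $\ln f$ is $(k+1)$-Lipschitz in the supremum norm. In the same coordinates, $\Omega$ is convex, contains a cube of side $\ln2$, and lies in a cube of side $\ln(2nd)$. The ellipsoid method [11] therefore minimizes $\ln f$ within $\ln2$ using polynomially many evaluations, each of which is one SVD.

Let $(\mu,\nu)$ be the weights found. Let $(\mu^*,\nu^*)$ attain $\xi=\|B-L\|_\square$, so that $\sigma_{k+1}(B^{\mu^*\nu^*})\le\xi$. Mix the two pairs with coefficients $\frac k{k+1}$ and $\frac1{k+1}$ to obtain $(\mu',\nu')\in\Omega$. By Lemma 15(a),
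$$f(\mu,\nu)\le2f(\mu',\nu')\le2\Big(1+\frac1k\Big)^k\prod_{j\le k}\sigma_j(B^{\mu\nu})\cdot(k+1)\xi .$$
Hence $\|B-X\|_\square\le\sigma_{k+1}(B^{\mu\nu})\le2e(k+1)\xi$. Since $X-L$ has rank at most $2k$, Lemma 15 gives
$$\|X-L\|_p\le2\sqrt{2k}\,\big(2e(k+1)+1\big)\xi\le40k^{3/2}\xi.\qquad∎$$

**Lemma 17.** *Fix $X$, $(\mu,\nu)\in\Omega$ and $t>0$, and let $T_{ij}^{2-p}=t(\mu_i\nu_j)^{2\omega}$. Let $\Xi=Z(X,T)-\mathrm{clip}(A-X,T)$. With probability at least $1-(n+d)e^{-\Lambda}$,*
$$\|\Xi^{\mu\nu}\|_{op}\le4\big(\sqrt{tS^p}+S\big).$$
*For uniform weights and $T\equiv s$, this reads $\|\Xi\|_{op}\le\lambda_s$.*

*Proof.* We have $\mathrm{clip}(a-x,T)=\mathrm{clip}(-x,T)+\int_0^a\mathbf 1_{[x-T,x+T]}$. So Lemma 13 applies to $\Xi_{ij}$ with $G=1$ and $m=\min(2T_{ij},1)\le2T_{ij}^{2-p}$. It gives
$$\ln\mathbb E\exp(\lambda\Xi^{\mu\nu}_{ij})\le2\lambda^2vt\qquad\text{for }|\lambda|\le\bar\lambda:=\frac1{2v(nd)^\omega}.$$

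Let $H_{ij}$ be the symmetric dilation of the matrix unit in position $(i,j)$. Its nonzero eigenvalues are $\pm1$, so $\log\mathbb E\exp(\lambda\Xi_{ij}^{\mu\nu}H_{ij})\preceq2\lambda^2vtH_{ij}^2$. Also $\sum H_{ij}^2\preceq(n+d)I$. By Lemma 5,
$$\Pr[\|\Xi^{\mu\nu}\|_{op}\ge x]\le(n+d)\exp\big(-\lambda x+2\lambda^2vt(n+d)\big).$$
Take $\lambda=\min\{\bar\lambda,\sqrt{\Lambda/(2vt(n+d))}\}$ and $x=2\Lambda/\lambda$. The claim follows from $v\Lambda(n+d)\le S^p$ and $v\Lambda(nd)^\omega\le S$. ∎

## B Missing Proofs

### B.1 Proof of Theorem 7

Privacy is Lemma 12, applied to one row or to the whole matrix. Let $X^*\in\mathcal N$ be within distance $1$ of an optimal rank-$k$ matrix. It exists by maximality of $\mathcal N$.

**Counting candidates.** Suppose $X\in\mathcal N$ and $\|X-X^*\|_p\le R$. The difference has rank at most $2k$ and Frobenius norm at most $R$. It therefore equals $V_1V_2^\top$, where both factors have $2k$ columns, with entries bounded by $1$ and $R$ respectively.

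Round all these entries toward zero to multiples of $1/(5knd(1+R))$. The product moves by at most $2/5$ in $\ell_1$, hence also in $\ell_p$. Distinct members of $\mathcal N$ thus give distinct rounded factors. So the number of such $X$ is at most
$$\big(11knd(1+R)^2\big)^{2k(n+d)}\le(2+R)^D,\qquad D=O(k(n+d)\log(nd)).\tag{5}$$

**One candidate.** Put $\eta=\gamma/18$ and $H=4v(1+\ln(4nd/\beta))/\eta$. Since $v\ge h/\theta$, with probability at least $1-\beta/2$ all entries satisfy
$$v+h|K_{ij}|\le\eta H/4.\tag{6}$$
Fix $X\in\mathcal N$ and let $\Delta=X-X^*$. By (2),
$$\widehat F(X)-\widehat F(X^*)=\|A-X\|_p^p-\|A-X^*\|_p^p+\sum_{i,j}e_{ij},$$
where the variables $e_{ij}=e(g_{X_{ij}}-g_{X^*_{ij}})$ are independent.

If $|\Delta_{ij}|>H$, then (6) and Lemmas 13 and 14 give $|e_{ij}|\le\eta H|\Delta_{ij}|^{p-1}\le\eta|\Delta_{ij}|^p$.

Let $\Sigma$ be the sum of the remaining $e_{ij}$, and let $\lambda=1/(4H^p)$. The corresponding bumps have $\lambda G\le1/H\le1/v$. Without conditioning on (6), the same lemmas give
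$$\ln\mathbb Ee^{-\lambda\Sigma}\le16\lambda^2v\|\Delta\|_p^p\le\lambda\eta\|\Delta\|_p^p.$$
Hence $\Sigma\ge-\eta\|\Delta\|_p^p-4H^pu$ except with probability $e^{-u}$.

**All candidates.** List $\mathcal N$ by increasing distance from $X^*$, and take $u=\ln(4l^2/\beta)$ for its $l$-th member. The failure probabilities sum to less than $\beta/2$.

By (5), $l\le(3+\|\Delta\|_p^p)^D$. Concavity gives $c\ln(3+z)\le\eta z+c\ln(3+c/\eta)$ for $c,z\ge0$. Therefore $4H^pu\le\eta\|\Delta\|_p^p+\tau_0^p$, where
$$\tau_0^p=8H^pD\ln(3+8H^pD/\eta)+4H^p\ln(4/\beta).$$
So with probability at least $1-\beta$, every $X\in\mathcal N$ with $\widehat F(X)\le\widehat F(X^*)$ satisfies
$$\|A-X\|_p^p\le\|A-X^*\|_p^p+3\eta\|\Delta\|_p^p+\tau_0^p.$$

Now $\|\Delta\|_p^p\le2\|A-X\|_p^p+2\|A-X^*\|_p^p$ and $\frac{1+6\eta}{1-6\eta}\le1+\gamma$. It follows that
$$\|A-X\|_p\le(1+\gamma)(\mathsf{OPT}_k(A)+1)+2\tau_0.$$
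By (5) there are finitely many such $X$, so a minimizer exists and obeys this bound. Finally, $\tau_0=\widetilde O(vD^{1/p}/\gamma)$. ∎

### B.2 Proof of Proposition 8

We add randomized response on a unary encoding, an idea also used in [2].

**Protocol and privacy.** Use step noise with parameters $(\varepsilon/2,\delta)$, so that $\theta=\varepsilon h/6$. Let $w=h+(h/\theta)\ln(200nd)$. For an entry $a$, the user sends $y$. For each grid point $t$ with $|t-y|\le w$, she also sends the bit $\mathbf 1[t<a]$, flipped independently with probability $1/(1+e^\theta)$.

This message is a post-processing of $y$ and the flipped bits at all grid points. For neighbors, exactly $\chi$ of the unflipped bits differ, with $\chi$ as in Lemma 12. Given the grids, the likelihood ratio is at most $e^{2\theta\chi}$. Privacy follows as in that lemma.

**Accuracy.** Inside the window, let $\psi_t$ be the affine function of the received bit that has mean $\mathbf 1[t<a]$. Its range has length $\coth(\theta/2)\le3/\theta$. Outside the window, let $\psi_t=\mathbf 1[t<y]$. Replace (1) by
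$$h\sum_tg(t)\big(\psi_t-\mathbf 1[t<0]\big).$$
With probability at least $0.99$, all entries have $|y-a|\le w$. On this event the estimator equals the ideal one that uses $\mathbf 1[t<a]$ outside the window. We analyze the ideal estimator without conditioning.

For $g=\mathbf 1_I$ with $I$ bounded, its error is $e_1+e'$, where $e_1$ is as in Lemma 13 and $e'$ comes from the flips. The variable $e_1$ is centered, bounded by $h$, and has variance at most $h|I|$. So $\ln\mathbb Ee^{\lambda e_1}\le\lambda^2h|I|$ for $|\lambda|\le1/h$.

Let $n_I$ count the grid points in $I$. Hoeffding's lemma gives $\mathbb E[e^{\lambda e'}\mid y]\le\exp(2\lambda^2h^2n_I/\theta^2)$. Since $n_I$ is an integer plus a Bernoulli variable, $\mathbb Ee^{un_I}\le e^{2u|I|/h}$ for $0\le u\le1$. By Cauchy–Schwarz, with $v'=Ch/\theta^2=O(\log(1/\delta)/\varepsilon^2)$,
$$\ln\mathbb Ee^{\lambda(e_1+e')}\le\lambda^2v'|I|\qquad\text{for }|\lambda|\le1/v'.$$

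For $p=1$, the function $g_x-g_{x'}$ equals $\pm2\cdot\mathbf 1_I$ with $|I|=|x-x'|$, except at two points that almost surely miss the grid. We can therefore repeat Section B.1 with $H=4v'/\eta$ and $\beta=0.05$, placing every entry in $\Sigma$. The event (6) is not needed. This gives $\tau=\widetilde O(v'D/\gamma)$. ∎

### B.3 Proof of Theorem 9

We iterate a Gibbs update whose prior is $\mathcal M$ run on the previous estimate. The analysis of one update is a change of measure in the PAC-Bayesian style [6].

Assume $E:=\mathbb E\|a-\mathcal M(a)\|_1<\infty$, since otherwise the error bound is trivial. Let $\mathcal M_x$ be the law of $\mathcal M(x)$. Put $\eta=\gamma/4$ and $\lambda=\eta/(16v)$. With $\widehat F$ as in (2) for $p=1$, start at $x_0=y$ and draw $x_{t+1}\sim Q_{x_t}$, where
$$Q_x(dz)\propto e^{-\lambda\widehat F(z)}\,\mathcal M_x(dz).$$
Output $\widehat x=x_t$ for $t=\lceil\log_3(8N/(\varepsilon\gamma))\rceil$. This procedure sees only $y$, and each $Q_x$ is concentrated on $\mathcal C$.

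Write $r(z)=\|z-a\|_1$ and $f(z)=\widehat F(z)-\widehat F(a)$. Lemmas 13 and 14 give $\mathbb Ef(z)=r(z)$ and
$$\mathbb E\exp\big(\lambda(r(z)-f(z))\big)\le\exp\big(16\lambda^2v\,r(z)\big)=e^{\lambda\eta r(z)}.$$
Thus
$$\Psi:=\int e^{\lambda(1-\eta)r-\lambda f}\,d\mathcal M_a\qquad\text{satisfies}\qquad\mathbb E\Psi\le1.$$

By group privacy, $e^{-D_x}\mathcal M_a\le\mathcal M_x\le e^{D_x}\mathcal M_a$ with $D_x=\varepsilon'(r(x)+1)$. The normalizer $Z_x=\int e^{-\lambda f}d\mathcal M_x$ is at most $e^{D_x}\Psi$, so it is almost surely finite. By Jensen's inequality, $\ln Z_x\ge-D_x-\lambda\int f\,d\mathcal M_a$. A second use of Jensen's inequality gives
$$\lambda(1-\eta)\int r\,dQ_x\le\ln\frac{e^{D_x}\Psi}{Z_x}\le2D_x+\ln\Psi+\lambda\int f\,d\mathcal M_a.\tag{7}$$

For almost every $y$, (7) holds for all $x$ at once. We may therefore substitute $x=x_t$, although $x_t$ depends on $y$.

Take expectations, using $\ln\Psi\le\Psi-1$ and $2\varepsilon'/\lambda\le\eta$. Fubini's theorem applies to the last term because $\mathrm{Var}\,f(z)\le Cv\,r(z)$. With $r_t=\mathbb Er(x_t)$, we obtain
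$$(1-\eta)r_{t+1}\le\eta(r_t+1)+E.$$
Since $\eta/(1-\eta)\le1/3$ and $r_0\le N(h+h/\theta)\le4N/\varepsilon$,
$$r_t\le\frac{E+\eta}{1-2\eta}+3^{-t}r_0\le(1+\gamma)E+\gamma.\qquad∎$$

### B.4 Proof of Theorem 10

Privacy follows from Lemma 12 and composition. All copies are sent in one message.

Let $L$ be an optimal rank-$k$ matrix, and write $\mathsf{OPT}=\|A-L\|_p$. There are at most $\Lambda$ scales in each round, so $\sum_i\widehat\rho_i\le9\Lambda R^p$ and $(\mu,\nu)\in\Omega$.

Each copy is independent of the centers and widths with which it is used. By a union bound, all uses of Lemma 17 succeed with probability at least $0.99$. By Markov's inequality, the noise in the first copy has $\ell_1$-norm at most $100vnd$ with probability at least $0.99$. Assume both events.

For a sufficiently large constant $C_3$, put
$$R^*=C_3\big(k^2\mathsf{OPT}+k^{13/2}\Lambda^4S\big).$$
Consider a round with $\|X-L\|_p\le R$ and $R\ge R^*$. We show that $\|X'-L\|_p\le R/2$.

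Let $\Delta=L-X$, $r=2k$ and $\eta=1/(48\sqrt r)$. For any width $T$,
$$|\mathrm{clip}(A_{ij}-X_{ij},T)-\Delta_{ij}|\le|A_{ij}-L_{ij}|+|\Delta_{ij}|\,\mathbf 1[|\Delta_{ij}|>T].\tag{8}$$

The matrix $\mathrm{clip}(A-X,s)$ has $\ell_p$-norm at most $2R$ and is within $\lambda_s$ of $Z(X,s)$ in spectral norm. So the convex set defining $P_s$ contains a ball of inverse polynomial radius, and the ellipsoid method finds a point in it. This point satisfies
$$\|P_s-\mathrm{clip}(A-X,s)\|_{op}\le3\lambda_s.\tag{9}$$

**Claim 18.** *Let $I_0$ be a set of rows, and let $z$ be the $\ell_p$-norm of $\Delta$ restricted to $I_0$. If $z\ge z_0:=C(\sqrt k\,\mathsf{OPT}+k^{5/2}\Lambda^4S)$ for a sufficiently large $C$, then $\sum_{i\in I_0}\widehat\rho_i\ge(\eta z)^p$. The same holds for columns.*

*Proof.* Let $\rho_i,c_j$ be the row and column masses of the restricted matrix. Discard rows with $\rho_i<z^p/(4n)$ and columns with $c_j<z^p/(4d)$. At least half of the mass $z^p$ remains.

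Split the remaining rows into at most $\Lambda$ classes, with masses within a factor $2$ in each class. Do the same for the columns. Consider a resulting block $\mathcal B=I\times J$, and let $\rho=\max_{i\in I}\rho_i$ and $c=\max_{j\in J}c_j$. Then $|I||J|\le4z^{2p}/(\rho c)$.

Set $t=r\eta^{-p}z^{p-2}$, and define $s_0$ by $s_0^{2-p}=t(\rho c)^{2\omega}$. We have $s_0\ge1/(nd)$, because $\rho c\ge z^{2p}/(16nd)$, $z\ge1$ and $r\eta^{-p}\ge16$. Assign to $\mathcal B$ the smallest scale $s\ge s_0$. If there is none, assign the largest scale, which exceeds $R$ and so clips no entry of $\Delta$. In both cases $s\le2s_0$, and therefore
$$s^{2-p}(|I||J|)^{2\omega}\le8r\eta^{-p}z^{2-p}.$$
It follows that
$$\lambda_s(|I||J|)^\omega\le4\Big(\sqrt{8r\eta^{-p}S^pz^{2-p}}+S\Big)\le\frac{\eta z}{\Lambda^2},\tag{10}$$
where the last step uses $z\ge Ck^{5/2}\Lambda^4S$.

Let $F_{\mathcal B}$ and $P_{\mathcal B}$ be the restrictions to $\mathcal B$ of $\mathrm{clip}(A-X,s)-\Delta$ and $P_s$. By (8) and Lemma 15(c),
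$$\Big(\sum_{\mathcal B}\|F_{\mathcal B}\|_p^p\Big)^{1/p}\le\mathsf{OPT}+\big(rz^{2p-2}/t\big)^{1/p}=\mathsf{OPT}+\eta z\le2\eta z.$$

By (9), $\Delta_{\mathcal B}$ is within $3\lambda_s$ of $P_{\mathcal B}-F_{\mathcal B}$ in spectral norm. Apply Lemma 15(a,b) in the dimensions of the block, with uniform weights for this spectral error:
$$\|\Delta_{\mathcal B}\|_p\le6\sqrt r\,\big(\|P_{\mathcal B}\|_p+\|F_{\mathcal B}\|_p+\lambda_s(|I||J|)^\omega\big).$$
Take the $\ell_p$-norm over the at most $\Lambda^2$ disjoint blocks, and use (10):
$$\frac z2\le6\sqrt r\,\Big(\Big(\sum_{i\in I_0}\widehat\rho_i\Big)^{1/p}+3\eta z\Big).$$
Since $z/(12\sqrt r)=4\eta z$, the claim follows. ∎

**The widths cover most of the error.** Now let $\rho_i,c_j$ be the masses of all of $\Delta$. Call row $i$ *bad* if $\widehat\rho_i<\eta^p\rho_i$, and likewise for columns. By Claim 18, $\Delta$ has norm less than $z_0$ on the bad rows, and also on the bad columns.

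Every other row has $\rho_i\le18\Lambda(R/\eta)^p\mu_i$, and similarly for columns. On the remaining entries we thus have $T_{ij}^{2-p}\ge t(\rho_ic_j)^{2\omega}$, where
$$t=\Gamma R^{2-p}(18\Lambda)^{-2}(\eta/R)^{4-2p}.$$
By Lemma 15(c), those of them with $|\Delta_{ij}|>T_{ij}$ have total mass at most
$$\frac{rR^{2p-2}}t\le\frac{Ck^{3-p}\Lambda^2R^p}{\Gamma}\le\Big(\frac R{640k^{3/2}}\Big)^p,$$
provided $C_2$ is large enough. Hence (8) gives
$$\|\mathrm{clip}(A-X,T)-\Delta\|_p\le\mathsf{OPT}+2z_0+\frac R{640k^{3/2}}.$$

**Contraction.** We have $X+Z(X,T)-L=(\mathrm{clip}(A-X,T)-\Delta)+\Xi$. Lemmas 15, 16 and 17 yield
$$\begin{aligned}\|X'-L\|_p&\le40k^{3/2}\Big(4\|\mathrm{clip}(A-X,T)-\Delta\|_p+8\sqrt{\Gamma R^{2-p}S^p}+8S\Big)\\&\le\frac R4+C\Big(k^2\mathsf{OPT}+k^4\Lambda^4S+R\sqrt{k^{6+p/2}\Lambda^2(S/R)^p}\Big).\end{aligned}$$
Since $6+p/2\le13p/2$ and $R\ge R^*$, this is at most $R/2$ when $C_3$ is large enough. In particular $\|X'-X\|_p\le2R$, so the update is accepted.

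**Conclusion.** From any round with parameter $R$ onward, the acceptance rule limits the total movement of $X$ to $4R$. Initially, Lemmas 15 and 16 give
$$\|X-L\|_p\le80k^{3/2}(\mathsf{OPT}+100vnd).$$

If $\mathsf{OPT}>100vnd$, this distance and all later movement are $O(k^{3/2})\mathsf{OPT}$, and we are done.

Otherwise $\|X-L\|_p\le R$ holds initially. It persists up to and including the first time that $R<R^*$. That time occurs, because the final value of $R$ is at most $16000k^{3/2}v<R^*$. Hence $\|M-L\|_p\le5R^*$, which gives the stated accuracy.

Each entry of $Z$ counts grid points in an interval and takes $O(1)$ operations. The remaining steps are the convex programs discussed above. ∎

### B.5 Proof of Theorem 11

**The instances.** Choose $k$ disjoint blocks of $m\le d/k$ columns, and an amplitude $\eta>0$. Draw independent uniform signs $u_{il}$ and $z_j$. Set $A_{ij}=\eta u_{il}z_j$ for $j$ in block $l$, and set the other entries to zero. Then $\mathsf{OPT}_k(A)=0$.

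Suppose that every guess of any $u_{il}$ from the output and $z$ errs with probability at least $1/4$. Then, in expectation, at least a quarter of the $nkm$ nonzero entries have $|M_{ij}-A_{ij}|\ge\eta$. With probability $9/10$, this fraction is at most $\tau^p/(nkm\eta^p)$. Therefore
$$\tau\ge\eta\,(0.15\,nkm)^{1/p}.\tag{11}$$
It remains to choose $m$ and $\eta$ so that the supposition holds.

**Part 1.** Take $m=1$ and $\eta=\lfloor1/\varepsilon\rfloor/2$. By group privacy, the two values of $u_{il}$ give $(1,e\delta/\varepsilon)$-indistinguishable outputs. Every guess thus errs with probability at least $(1-e/40)/(1+e)>1/4$. Apply (11), transposing the construction if $d>n$.

**Reduction for parts 2–4.** Condition on the public coins, on all signs $u$ other than $u_{il}$, and on $z$ outside block $l$. For $z\in\{\pm1\}^m$, let $P_z$ be the law of user $i$'s message when her entries in block $l$ are $\eta z$. Given $z$, the other messages are independent of $u_{il}$. It therefore suffices to prove
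$$\mathbb E_z\,\mathrm{TV}(P_z,P_{-z})\le1/2.\tag{12}$$
We use $\mathrm{TV}\le\mathsf H$, where $\mathsf H^2=\int(\sqrt f-\sqrt{f'})^2$ for densities $f,f'$.

**Part 2.** Take $\eta=1/2$ and $m=\min\{\lfloor d/k\rfloor,\lfloor1/(8\varepsilon^2)\rfloor\}$. Flipping one sign gives neighboring rows. For the corresponding message densities, on the set $\{f>f'\}$,
$$(\sqrt f-\sqrt{f'})^2\le2(e^{\varepsilon/2}-1)^2f'+2(f-e^\varepsilon f')_+.$$
Adding the symmetric bound and integrating gives $\mathsf H^2\le2(e^{\varepsilon/2}-1)^2+4\delta\le2\varepsilon^2$. Apply Lemma 6 to the square roots of the densities. It gives $\mathbb E\,\mathsf H^2(P_z,P_{-z})\le2\varepsilon^2m\le1/4$, which implies (12).

**Part 3.** Take $m=\lfloor d/k\rfloor$ and $\eta=1/(10\varepsilon\sqrt m)$. Let $\bar P=\mathbb E_zP_z$. Fix a message outside a $\bar P$-null set, and let $f(z)$ be the value of $dP_z/d\bar P$ there. Then $\mathbb E_zf(z)=1$, and group privacy gives
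$$|\ln f(z)-\ln f(z')|\le\varepsilon\eta\|z-z'\|_1+\varepsilon.$$

Let $F(z)=\min_{z'}\big(\ln f(z')+\varepsilon\eta\|z-z'\|_1\big)$. Then $\ln f-\varepsilon\le F\le\ln f$, and flipping one sign changes $F$ by at most $2\varepsilon\eta$.

Put $s=\varepsilon\eta\sqrt m=1/10$. The bounded-differences inequalities give $\mathbb Ee^{F-\mathbb EF}\le e^{s^2/2}$ and $\mathbb E|F-\mathbb EF|\le s$. Since $1=\mathbb Ef\le e^\varepsilon\,\mathbb Ee^F$, we have $\mathbb EF\ge-\varepsilon-s^2/2$. By Jensen's inequality,
$$\mathbb E\min\{f(z),f(-z)\}\ge\exp\big(\mathbb E\min\{F(z),F(-z)\}\big)\ge e^{-\varepsilon-s^2/2-s}>\tfrac12.$$
The integral of the left side against $\bar P$ is $1-\mathbb E\,\mathrm{TV}(P_z,P_{-z})$. This proves (12).

**Part 4.** Take $m$ and $\eta$ as in part 3. If the noise density is $f$, then $\|(\sqrt f)'\|_2^2\le\varepsilon^2/4$. A shift by $2\eta$ therefore has $\mathsf H^2\le\varepsilon^2\eta^2$. Squared Hellinger distance is subadditive over independent coordinates, so $\mathrm{TV}(P_z,P_{-z})\le\varepsilon\eta\sqrt m=1/10$.

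In each case, substituting $m$ and $\eta$ into (11) gives the stated bound. ∎
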